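\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{A short proof of Yu's theorem on games with generalized complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a game on complete lattices whose payoffs have the single crossing
property and, as functions of a player's own strategy, are weakly
quasisupermodular with upper level sets chain-complete downwards and
chain-bounded above. Yu proved that its Nash equilibria form a nonempty complete
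lattice. We give a short proof that takes only Zorn's lemma and Tarski's fixed
point theorem for granted. One elementary lemma, applied twice, supplies both the
best responses and the increasing map to which Tarski's theorem applies.
\end{abstract}
\keywords{Weak quasisupermodularity, Existence of maximum, Nash equilibrium,
Complete lattice}

\section{Introduction}
A game has strategic complementarities when higher actions of the opponents make
a player's own higher actions more attractive. A firm may, for example, wish to
raise its price once its rivals have raised theirs. In such games the order on
strategies can take over the role that convexity plays in classical equilibrium
theory.

Zhou \cite[Thm.~2]{Zho94} shows, under compactness and semicontinuity assumptions,
that the equilibria of a supermodular game form a nonempty complete lattice.
Milgrom and Shannon \cite{MS94} develop an ordinal theory, based on
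\emph{quasisupermodularity} and the \emph{single crossing property}. The main
theorem of Yu \cite[Thm.~4.11]{Yu24a} (stated below as
Theorem~\ref{thm:structure}) reaches Zhou's conclusion for \emph{weakly
quasisupermodular} payoffs with the single crossing property on complete lattices.
In place of topology, it imposes two conditions on chains in the upper level sets
of the payoffs.

Under these conditions, a level set need not contain the supremum or the infimum
that one of its chains has in the strategy lattice. Even the existence of a best
response is therefore not obvious. The existence results in
\cite[Thm.~A4]{MS94}, \cite[Thm.~5.4]{Yu24b} and \cite[Thm.~4]{CKK26} assume forms
of order upper semicontinuity, so they do not apply.

Yu's proof, the only earlier one known to us, has four stages. First, Kukushkin's
theorem \cite[Thm.~2.2]{Kuk13} provides monotone selections from the family of
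level sets. Second, Zorn's lemma is applied to the poset of all such selections,
and an extremal one is shown to be constant. This gives a maximizer and extends a
result of Veinott \cite[Ch.~6, Thm.~41]{Vei92}. Third, each set of best responses
is shown to be a complete lattice \cite[Lem.~4.12]{Yu24a}, by way of a lemma of
Veinott that is proved by transfinite induction in \cite[Lem.~2.7]{Yu24c}. Fourth,
an extension \cite[Thm.~1.3]{Yu24c} of Zhou's fixed point theorem is invoked.

We replace the first three stages by one observation (Lemma~\ref{lm:lift}) about
elements that \emph{lift} a set. Among the elements lifting all upper level sets
there is a largest one, and it is a maximizer. An equilibrium lifts the set of best
responses to any higher joint strategy, and this reduces the fourth stage to
Tarski's theorem. We use no selection theorem, no completeness criterion for
lattices in terms of chains, and no fixed point theorem for correspondences.

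To our knowledge, the notion of lifting and the resulting proof of
Theorem~\ref{thm:max} are new. The other ingredients are not, although we prove
them in full. Lemma~\ref{lm:extremal} is \cite[Cor.~2.9]{Yu24a}.
Lemma~\ref{lm:ascending} is the opening claim in the proof of
\cite[Thm.~4.11]{Yu24a}, a variant of the monotonicity theorem of \cite{MS94}. The
pairing of one-sided chain-completeness with a maximal element comes from
\cite{Kuk13,Yu24a}. Finding the supremum of a set of fixed points as the least
fixed point above it goes back to \cite{Tar55,Zho94}; the version closest to ours
is \cite[Sec.~4]{Yu24c}.

Section~\ref{sec:weak} extracts an inequality from weak quasisupermodularity.
Section~\ref{sec:max} introduces lifting and deduces that a maximum exists.
Section~\ref{sec:Nash} proves Yu's theorem.

\subsection*{Notation and conventions}
Subsets of a poset carry the induced order, and products carry the coordinatewise
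order. For a map $f:X\to C$ to a chain and $t\in C$, write
$[f\ge t]:=\{x\in X\mid f(x)\ge t\}$.

A poset $P$ is \emph{chain-complete downwards} (resp.\ \emph{upwards}) when each
nonempty chain $K\subset P$ has an infimum $\inf_PK$ (resp.\ a supremum $\sup_PK$).
These bounds are computed in $P$ itself, even if $P$ lies in a larger poset. It is
\emph{chain-bounded above} (resp.\ \emph{below}) when each nonempty chain has an
upper (resp.\ a lower) bound in $P$. We assume the axiom of choice and use two
results without proof.
\begin{itemize}
\item \emph{Zorn's lemma.} A nonempty poset that is chain-bounded above (resp.\
below) has a maximal (resp.\ minimal) element.
\item \emph{Tarski's theorem} \cite[Thm.~1]{Tar55}. If $T$ is a nonempty complete
lattice and $r:T\to T$ is increasing (i.e., order-preserving), then
$\inf_T\{s\in T\mid r(s)\le s\}$ is a fixed point of $r$.
\end{itemize}

\section{Weak quasisupermodularity}\label{sec:weak}
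In this section and the next, $f:X\to C$ is a map from a nonempty lattice to a
chain.

\begin{df}[{\cite[Def.~2.1]{Yu24a}}]
The map $f$ is \emph{weakly quasisupermodular} if for all $x,y\in X$,
\begin{align}
f(x\wedge y)<f(x)&\implies \min\{f(x),f(y)\}<f(x\vee y),\label{eq:W1}\\
f(x\vee y)<f(x)&\implies \min\{f(x),f(y)\}<f(x\wedge y).\label{eq:W2}
\end{align}
\end{df}

Section~\ref{sec:max} needs only the following consequence, which is a
reformulation of the superextremality of LiCalzi and Veinott \cite{LV92}.

\begin{lm}\label{lm:extremal}
If $f$ is weakly quasisupermodular, then for all $x,z\in X$,
\begin{equation}\label{eq:extremal}
f(x\wedge z)<f(z)\implies f(x\vee z)\ge f(x).
\end{equation}
\end{lm}
\begin{proof}
Suppose that $f(x\wedge z)<f(z)$ and $f(x\vee z)<f(x)$, and put
$\mu=\min\{f(x),f(z)\}$. Then \eqref{eq:W1} gives $\mu<f(x\vee z)<f(x)$, while
\eqref{eq:W2} gives $\mu<f(x\wedge z)<f(z)$. But $\mu$ equals $f(x)$ or $f(z)$.
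\end{proof}

\section{Existence of maximum}\label{sec:max}
Theorem~\ref{thm:max} provides the best responses. Its statement is a special case
of \cite[Cor.~3.4]{Yu24a}, which is derived there from Kukushkin's selection
theorem. We prove it directly.

\begin{thm}\label{thm:max}
Suppose that $f$ satisfies \eqref{eq:extremal}, and that for every $t\in f(X)$, the
set $[f\ge t]$ is chain-complete downwards and has a maximal element. Then $f$
attains its maximum.
\end{thm}

We say that $a\in X$ \emph{lifts} a subset $U\subset X$ if
\[
\text{for every $x\in U$ with $a\not\le x$, there is $x'\in U$ with
$x<x'\le x\vee a$.}
\]
In words, from any point of $U$ that is not yet above $a$, one can take a step up
towards $a$ without leaving $U$. This holds in particular when $x\vee a\in U$ for
all $x\in U$. For $A\subset X$, let $A^\uparrow$ be the set of upper bounds of $A$
in $X$, so that $\emptyset^\uparrow=X$.

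\begin{lm}\label{lm:lift}
Let $U\subset X$ be chain-complete downwards and have a maximal element. If every
element of $A\subset X$ lifts $U$, then $U\cap A^\uparrow$ has a minimal element.
\end{lm}
\begin{proof}
No step up is possible from a maximal element of $U$, so such an element lies in
$A^\uparrow$. Hence $U\cap A^\uparrow$ is nonempty.

Let $K$ be a nonempty chain in $U\cap A^\uparrow$, and put $m=\inf_UK$. If
$a\not\le m$ for some $a\in A$, there is $m'\in U$ with $m<m'\le m\vee a$. Both $m$
and $a$ are lower bounds of $K$, hence so is $m'$. This contradicts the definition
of $m$. Thus $m\in U\cap A^\uparrow$, and Zorn's lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $A$ be the set of elements of $X$ that lift every upper level set of $f$. Fix
$t\in f(X)$. By Lemma~\ref{lm:lift}, the set $[f\ge t]\cap A^\uparrow$ has a minimal
element $z$.

We claim that $z\in A$. Take an upper level set $U$ and $x\in U$ with
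$z\not\le x$. We need $x'\in U$ with $x<x'\le x\vee z$.
\begin{itemize}
\item Suppose that $a\not\le x$ for some $a\in A$. As $a$ lifts $U$ and $a\le z$,
there is $x'\in U$ with $x<x'\le x\vee a\le x\vee z$.
\item Otherwise $x\in A^\uparrow$, so $x\wedge z\in A^\uparrow$. Since
$x\wedge z<z$, the minimality of $z$ forces $f(x\wedge z)<t\le f(z)$. By
\eqref{eq:extremal}, one has $f(x\vee z)\ge f(x)$, and we take $x'=x\vee z$.
\end{itemize}
So $z\in A\cap A^\uparrow$, that is, $z$ is the largest element of $A$. In
particular, $z$ does not depend on $t$. Therefore $f(z)\ge t$ for every
$t\in f(X)$.
\end{proof}

Example~\ref{eg:limit} shows that one cannot simply pass to the limit along a
maximizing chain.

\begin{eg}\label{eg:limit}
Define $f:[0,2]\to\R$ by $f(x)=x$ on $[0,1)$, $f(x)=0$ on $[1,2)$ and $f(2)=1$.
Condition \eqref{eq:extremal} is automatic on a chain, and
$[f\ge t]=[t,1)\cup\{2\}$ for $0<t\le1$, so Theorem~\ref{thm:max} applies. Along the
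chain $[0,1)$, the values of $f$ approach $\sup f$, yet $f$ vanishes at the supremum
of this chain. The element $2$ lifts every upper level set, so it is the maximizer
found by the proof.
\end{eg}

\section{Structure of Nash equilibria}\label{sec:Nash}
We check that best responses are monotone, and then apply Lemma~\ref{lm:lift} a
second time.

\subsection*{Model}
A normal form game has a nonempty, possibly infinite, set $N$ of players. Player
$i$ has a nonempty strategy set $S_i$ and a payoff function $u_i:S\to C_i$, where
$S=\prod_{j\in N}S_j$ and $C_i$ is a chain. Put $S_{-i}=\prod_{j\ne i}S_j$. The
individual and joint best responses to $s\in S$ are
\[
R_i(s)=\argmax_{x\in S_i}u_i(x,s_{-i}),\qquad R(s)=\prod_{i\in N}R_i(s).
\]
The set of \emph{Nash equilibria} is $E=\{s\in S\mid s\in R(s)\}$. From now on,
every $S_i$ is a lattice.

\begin{df}[{\cite[p.160]{MS94}}]
The payoff $u_i$ has the \emph{single crossing property} relative to
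$(S_i,S_{-i})$ if for all $x\le x'$ in $S_i$ and all $s_{-i}\le s'_{-i}$ in
$S_{-i}$,
\begin{align}
u_i(x,s_{-i})\le u_i(x',s_{-i})&\implies u_i(x,s'_{-i})\le u_i(x',s'_{-i}),
\label{eq:SC1}\\
u_i(x,s_{-i})< u_i(x',s_{-i})&\implies u_i(x,s'_{-i})< u_i(x',s'_{-i}).
\label{eq:SC2}
\end{align}
\end{df}
Both implications are trivial when $x=x'$ or $s_{-i}=s'_{-i}$, so it makes no
difference whether these cases are included.

\begin{lm}\label{lm:ascending}
Suppose that every $u_i$ has the single crossing property and every
$u_i(\cdot,s_{-i})$ is weakly quasisupermodular. If $s\le s'$ in $S$, $x\in R(s)$
and $y\in R(s')$, then $x\wedge y\in R(s)$ and $x\vee y\in R(s')$.
\end{lm}
\begin{proof}
Fix $i\in N$, and put $f=u_i(\cdot,s_{-i})$ and $g=u_i(\cdot,s'_{-i})$. Thus $x_i$
maximizes $f$ and $y_i$ maximizes $g$.

From $g(x_i\vee y_i)\le g(y_i)$ and \eqref{eq:SC2}, one gets
$f(x_i\vee y_i)\le f(y_i)=\min\{f(x_i),f(y_i)\}$. By \eqref{eq:W1}, one has
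$f(x_i\wedge y_i)\ge f(x_i)$, so $x_i\wedge y_i\in R_i(s)$.

From $f(x_i\wedge y_i)\le f(x_i)$ and \eqref{eq:SC1}, one gets
$g(x_i\wedge y_i)\le g(x_i)=\min\{g(x_i),g(y_i)\}$. By \eqref{eq:W2}, one has
$g(x_i\vee y_i)\ge g(y_i)$, so $x_i\vee y_i\in R_i(s')$.
\end{proof}

\subsection*{Completeness}
\begin{thm}[{Yu \cite[Thm.~4.11]{Yu24a}}]\label{thm:structure}
Suppose that the following hold for each player $i\in N$:
\begin{enumerate}
\item\label{it:complete} the lattice $S_i$ is complete;
\item\label{it:weak} the map $u_i(\cdot,s_{-i})$ is weakly quasisupermodular for
all $s_{-i}\in S_{-i}$;
\item\label{it:crossing} $u_i$ has the single crossing property relative to
$(S_i,S_{-i})$;
\item\label{it:level} all the sets $[u_i(\cdot,s_{-i})\ge t]$, with
$s_{-i}\in S_{-i}$ and $t\in C_i$, are chain-complete downwards (resp.\ upwards)
and chain-bounded above (resp.\ below).
\end{enumerate}
Then $E$ is a nonempty complete lattice.
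\end{thm}
\begin{proof}
Reversing the order of every $S_i$ exchanges \eqref{eq:W1} with \eqref{eq:W2},
turns each of \eqref{eq:SC1} and \eqref{eq:SC2} into the contrapositive of the
other, and exchanges the two versions of Condition~\ref{it:level}. So we treat only
the version outside the parentheses.

By Zorn's lemma, each nonempty set in Condition~\ref{it:level} has a maximal
element. By Lemma~\ref{lm:extremal} and Theorem~\ref{thm:max}, each $R_i(s)$ is
nonempty, and so it is one of these level sets. Working coordinatewise, one sees
that $R(s)$ is chain-complete downwards and has a maximal element.

Let $A\subset E$ be any subset, possibly empty. We show that $\sup_EA$ exists. The
set $T:=A^\uparrow=\{s\in S\mid s\ge\sup_SA\}$ is a nonempty complete lattice. Let
$s\in T$. Every $a\in A$ satisfies $a\le s$ and $a\in R(a)$, so
Lemma~\ref{lm:ascending} gives $x\vee a\in R(s)$ for all $x\in R(s)$. Hence $a$
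lifts $R(s)$. By Lemma~\ref{lm:lift}, the set $R(s)\cap T$ has a minimal element
$r(s)$.

If $s\le s'$ in $T$ and $y\in R(s')\cap T$, then $r(s)\wedge y\in R(s)\cap T$ by
Lemma~\ref{lm:ascending}. The minimality of $r(s)$ then gives
\begin{equation}\label{eq:least}
r(s)\le y.
\end{equation}
Taking $y=r(s')$ shows that $r:T\to T$ is increasing. By Tarski's theorem,
$p:=\inf_T\{s\in T\mid r(s)\le s\}$ satisfies $p=r(p)\in R(p)$, so $p\in E\cap T$.
For every $e\in E\cap T$, taking $s=s'=y=e$ in \eqref{eq:least} gives $r(e)\le e$,
whence $p\le e$. Thus $p=\sup_EA$.

The case $A=\emptyset$ shows that $E$ is nonempty. Finally, every subset of $E$ also
has an infimum in $E$, namely the supremum in $E$ of its lower bounds in $E$.
\end{proof}

\begin{rk}
Chain-boundedness served only to give each nonempty level set a maximal (resp.\
minimal) element. Theorem~\ref{thm:structure} therefore remains true when this is
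assumed in its place.
\end{rk}

\begin{rk}
Different players may also satisfy different versions of
Condition~\ref{it:level}. Each $U=R_i(s)$ is still nonempty, by
Theorem~\ref{thm:max} or its order dual. To define $r(s)$ for $s\in T$, it suffices
to find a minimal element in each factor
$V=\{x\in U\mid x\ge a_i\text{ for all }a\in A\}$ of $R(s)\cap T$. For the version
outside the parentheses, Lemma~\ref{lm:lift} does this.

For the other version, let $L$ be the set of lower bounds of $V$ in $U$. By
Lemma~\ref{lm:ascending}, $U$ is a sublattice of $S_i$, so a minimal element of $U$
is its least element and lies in $L$. Moreover, $\sup_UK\in L$ for every nonempty
chain $K\subset L$. Hence $L$ has a maximal element $m$. For $a\in A$,
Lemma~\ref{lm:ascending} gives $m\vee a_i\in U$, so $m\vee a_i\in L$ and
$a_i\le m$. Thus $m$ is the least element of $V$. The rest of the proof is
unchanged.
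\end{rk}

\end{document}
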